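# Perturbation margin of Lipschitz continuous sliding-mode controllers with actuator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz continuous sliding-mode controller (LCSMC) $\dot u=-k\,\mathrm{sign}(\dot x+bx)$ is tuned by the rule $k>\Delta$, where $\Delta$ bounds the slope of the perturbation. The chattering caused by an actuator has been analyzed separately, with no perturbation. This paper asks how large $\Delta$ can be before a perturbation pumps that chattering to infinity. The plant is an integrator, and the loop starts from an unperturbed steady state. For $\Delta>0$, all such trajectories are bounded, for all cascades of lags and dead time with total lag at most $\tau$, if and only if $b\tau+\sqrt{\Delta/k}\le1$. For the critically damped actuator with time constant $\mu$, a closed formula gives the margin with relative error at most $10^{-4}$ on the whole range $0<b\mu<1/2$. With the usual gain $k=1.1\Delta$, the admissible time constant is about 21 times smaller than the unperturbed Harmonic Balance limit.

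## I. Introduction

### A. State of art

An LCSMC integrates a relay, so its control signal has finite slope. Martínez-Fuentes, Pérez-Ventura and Fridman [1] applied Harmonic Balance (HB) to the LCSMC with a linear sliding variable (LSV) and with a terminal switching variable (TSV). For the actuator $(\mu s+1)^{-2}$, they predicted that the LSV chatters less when $\mu$ is small, and that it loses practical stability at $2b\mu=1$. Their gain is selected to reject perturbations of slope $\Delta$, but their chattering analysis sets the perturbation to zero.

The propagation of slow perturbations through a chattering loop is usually approximated by equivalent gains [2], [3]. Rigorous accuracy orders are known for homogeneous controllers with fast actuators [4]. Sufficient boundedness conditions exist for relay systems with delay [5], [6]. Exact switching conditions for periodic motions, including forced ones, go back to Tsypkin [7].

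To my knowledge, none of these works determines the largest perturbation slope that the chattering LSV loop withstands. The goal of this paper is to find it, without assuming that the actuator is fast or that the perturbation is slow.

### B. Methodology

A change of variables similar to Artstein's reduction [8] turns the loop into a planar system with a bounded switching error. Lower bounds on the margin follow from invariant sets bounded by parabolas, as in the majorant-curve method [9].

Upper bounds use forced oscillations of Tsypkin's type, joined by a slow frequency sweep. The idea of sweeping is borrowed from autoresonance [10]. No first-harmonic approximation is made.

### C. Contribution

For trajectories that start from an unperturbed steady state:

1. An explicit tolerated slope is found for every stable actuator (rational, with optional dead time) whose mean lag satisfies $0<b\tau<1$.
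2. The gain rule $b\tau+\sqrt{\Delta/k}\le1$ is shown to be necessary and sufficient over cascades of total lag at most $\tau$, when $\Delta>0$.
3. The margin for the critically damped actuator is determined within $0.01\%$.
4. For the example of [1], an explicit admissible perturbation is shown to drive the loop from rest to infinity.

### D. Structure of the paper

Section II defines the margin, and Section III introduces the planar form and the forced oscillations. Section IV proves general bounds, which Section V evaluates. Section VI revisits the example of [1], and Section VII concludes.

## II. Problem Statement

### A. Ideal Sliding-Modes

Consider
$$\dot x=f+u,\qquad \dot u=-k\,\mathrm{sign}(\dot x+bx),\qquad |\dot f|\le\Delta,$$
with $k,b>0$. If $k>\Delta$, sliding persists on the part of the switching line where $b|\dot x|<k-\Delta$.

This property is local. Under $\dot f=\Delta\,\mathrm{sign}\,\dot x$, a swing that crosses the line at a large speed $v$ raises the peak of $|x|$ by $\Delta v^2/(k^2-\Delta^2)-2v/b>0$. The meaningful question is therefore whether an established sliding regime can be destroyed.

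### B. Real Sliding-Modes

Let $u$ reach the plant through $G_a(s)=e^{-\tau_0s}G_0(s)$, where $\tau_0\ge0$ and $G_0$ is rational, proper and stable, with $G_0(0)=1$. Throughout, the **mean lag** $\tau=-G_a'(0)$ is assumed positive. The impulse response is denoted by $g$.

Divide $x,u,f$ by $k$, and put
$$\nu=\dot u,\quad d=\dot f,\quad \delta=\Delta/k,\quad \beta=1/b,\quad \epsilon=\beta-\tau .$$
The closed loop becomes
$$\ddot x=w+d,\qquad w=g*\nu,\qquad \nu\in-\mathrm{Sign}\,\sigma,\qquad \sigma=x+\beta\dot x, \tag{1}$$
with $|d|\le\delta$ and $\mathrm{Sign}\,0=[-1,1]$. Solutions are defined on $\mathbb R$, have locally Lipschitz $\dot x$, and satisfy (1) almost everywhere. Since $\ddot x$ is bounded, boundedness of $x$ on a half-line implies that of $\dot x$.

**Definition.** A solution *starts from a real sliding-mode* if $d=0$ and $x$ is bounded on $(-\infty,0)$. The slope $\Delta$ is *tolerated* if every such solution with $|d|\le\Delta/k$ is bounded on $\mathbb R$. The **perturbation margin** $\Delta^*$ is the supremum of the tolerated slopes, or zero if there are none.

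The initial regime may thus be rest or any chattering motion, periodic or not.

## III. Preliminaries

### A. Planar form

For $\theta\ge0$, define the exponentially decaying kernels
$$g_1(\theta)=1-\int_{[0,\theta]}g,\qquad g_2(\theta)=\int_\theta^\infty g_1,\qquad \lambda=\beta g_1-g_2,$$
and let $\ell=\int_0^\infty|\lambda|$. Since $g_2(0)=\tau$,
$$\tfrac{d}{dt}(g_1*\nu)=\nu-w,\qquad \tfrac{d}{dt}(g_2*\nu)=\tau\nu-g_1*\nu .$$
Hence, for any input $|\nu|\le1$, the variables $\xi=x-g_2*\nu$ and $q=\dot x+g_1*\nu$ satisfy
$$\dot\xi=q-\tau\nu,\qquad \dot q=\nu+d,\qquad \sigma=\xi+\beta q-\lambda*\nu, \tag{2}$$
where $|\lambda*\nu|\le\ell$. The differences $x-\xi$ and $\dot x-q$ are bounded.

### B. Forced oscillations

Fix $h>0$, and call a function antiperiodic if a shift by $2h$ changes its sign. Every antiperiodic $x$ satisfies
$$x(0)=-\frac12\int_0^{2h}(h-t)\,\ddot x\,dt,\qquad \dot x(0)=-\frac12\int_0^{2h}\ddot x\,dt. \tag{3}$$

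Let $\nu_h$ be the antiperiodic square wave equal to $-1$ on $(0,2h)$, and let $w_h=g*\nu_h$. By (2), the antiperiodic solution of $\ddot x=w_h$ has $q(0)=h$ and $\xi(0)=-\tau h$. Its value $\sigma(0)$ is therefore
$$J(h)=\epsilon h-L(h),\qquad L(h)=(\lambda*\nu_h)(0).$$
Define
$$M(h)=\int_0^{2h}|h+\beta-t|\,dt=h^2+\beta^2-(\beta-h)_+^2,\qquad D(h)=\frac{2J(h)}{M(h)} .$$

Let $d_h$ be antiperiodic and equal to $D(h)\,\mathrm{sign}(h+\beta-t)$ on $(0,2h)$. Let $x_h$ be the antiperiodic solution of $\ddot x_h=w_h+d_h$. By (3), $\sigma_h=x_h+\beta\dot x_h$ satisfies
$$\sigma_h(0)=-\sigma_h(2h)=J-\tfrac12DM=0. \tag{4}$$
Thus a perturbation of normalized slope $|D(h)|$ places zeros of $\sigma$ at the switching times of $\nu_h$.

## IV. Calculation of the Bounds

### A. Lower bound

For $0<\delta<1$, put
$$\Phi(y)=\frac{y^2}{2(1-\delta\,\mathrm{sign}\,y)},\qquad W_\pm=\pm\xi+\Phi(\tau\pm q),\qquad W=\max(W_+,W_-).$$
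The sublevel sets of $W$ are compact, and $|\xi|\le W$.

**Lemma 1.** *Let $(\xi,q)$ satisfy the differential equations in (2), with $|\nu|\le1$ and $|d|\le\delta$. Suppose that, for a continuous function $\psi$, $\nu=-1$ whenever $\xi>\psi(q)$, and $\nu=1$ whenever $-\xi>\psi(-q)$. Put*
$$F(q)=\Phi(\tau+q)+\psi(q),\qquad B(q)=\Phi(\tau-q)-\psi(q).$$
*If $q_*>0$, $F\le c$ on $[-\delta\tau,q_*]$ and $B>c$ on $(q_*,\infty)$, then $\{W\le c\}$ is forward invariant.*

*Proof.* Since $y=\Phi'(y)-\delta|\Phi'(y)|$, differentiation gives
$$\dot W_+=(1+\nu)(\Phi'-\tau)+\Phi'd-\delta|\Phi'|\le(1+\nu)(\Phi'-\tau),$$
where $\Phi'$ is evaluated at $\tau+q$. Also, $\Phi'(\tau+q)\le\tau$ for $q\le-\delta\tau$. Therefore $W_+$ is nonincreasing outside the closed set
$$\mathcal R=\{q\ge-\delta\tau,\ \xi\le\psi(q)\}.$$
Inside $\mathcal R$,
$$W_+\le F(q),\qquad W_-\ge B(q). \tag{5}$$
By (5), a point of $\mathcal R$ with $q\le q_*$ or $W_-\le c$ has $W_+\le c$. So $W_+$ cannot cross the level $c$ upward on an interval where $q\le q_*$ or $W_-\le c$. Symmetrically, $W_-$ cannot do so where $-q\le q_*$ or $W_+\le c$.

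Suppose $W(t_0)\le c$ and, by symmetry, $q(t_0)\ge0$. On a short interval after $t_0$ we have $-q\le q_*$, hence $W_-\le c$, and hence $W_+\le c$. There is therefore no first exit time. ∎

**Theorem 1.** *Let $b\tau<1$, and let $\delta_0$ be the positive root of*
$$\beta^2\delta^2+2\ell\delta=\epsilon^2. \tag{6}$$
*Then the slope $\Delta_0=k\delta_0$ is tolerated.*

*Proof.* **Step 1: invariant sets.** By (2), the switching hypothesis of Lemma 1 holds with $\psi(q)=\ell-\beta q$. Note that $\delta_0\le\epsilon/\beta<1$. For $0<\delta\le\delta_0$, put
$$a=\frac\epsilon\delta\ge\beta,\quad q_*=a-\beta\delta,\quad c=\frac{a^2+\beta^2}{2}-\beta\epsilon,\quad \gamma=\frac{\epsilon^2-\beta^2\delta^2-2\ell\delta}{2\delta}\ge0 .$$
Then $q_*+\tau=(1-\delta)(a+\beta)$ and $q_*-\tau=(1+\delta)(a-\beta)\ge0$. Substitution gives
$$F(q_*)=c-\gamma,\qquad B(q_*)=c+\gamma .$$

The function $B$ increases strictly on $[\tau,\infty)$. On $[-\tau,\infty)$, $F$ is a convex parabola with vertex at $(1-\delta)\beta-\tau$. The distances from this vertex to $-\delta\tau$ and to $q_*$ are $(1-\delta)\epsilon$ and $(1-\delta)\epsilon/\delta$. Hence $F\le c-\gamma$ on $[-\delta\tau,q_*]$, and $\{W\le c\}$ is invariant.

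**Step 2: the initial regime lies in the set for $\delta_0$.** Fix a solution that starts from a real sliding-mode. Treat $\delta\in(0,\delta_0]$ as a parameter in $W$, and put $S(\delta)=\sup_{t\le0}W(t)$.

Every half-line $(-\infty,t]$ with $t\le0$ contains a visit to $\mathcal R$. Otherwise $\dot q=-1$ wherever $q>-\delta\tau$, so boundedness in backward time forces $q\le-\delta\tau$ on the whole half-line. But then $\frac d{dt}(\xi+\tau q)=q\le-\delta\tau$, which also contradicts boundedness.

Suppose $S\le c$. Given $t\le0$, let $t'\le t$ be the last visit to $\mathcal R$. By (5), $B(q(t'))\le c$, so $q(t')\le q_*$ and
$$W_+(t)\le W_+(t')\le F(q(t'))\le c-\gamma.$$
The same holds for $W_-$. Thus $S\le c$ implies $S\le c-\gamma$.

Since $\gamma>0$ for $\delta<\delta_0$, the continuous function $S-c$ has no zero on $(0,\delta_0)$. As $\delta\to0$, $S$ stays bounded and $c\to\infty$. Hence $S(\delta_0)\le c(\delta_0)$, and Step 1 with $\delta=\delta_0$ completes the proof. ∎

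**Remark 1.** In the original units, the proof gives $|x(t)|\le k\,(c(\delta_0)+\|g_2\|_{L^1})$ for all $t$.

### B. Upper bound

**Theorem 2.** *Let $h_0>0$ satisfy $J(h_0)=0$ and $2h_0\ge\tau_0$. Suppose that, for all $h\ge h_0$:*

- *(a) $x_h(0)<0$;*
- *(b) there is $t_h\in(0,2h]$, bounded away from zero on compact sets of $h$, such that $\ddot x_h\ge0$ on $(0,t_h)$, while $\ddot x_h$ is nonpositive and nonincreasing on $(t_h,2h)$.*

*If $\sup_{h\ge h_0}|D(h)|<\delta<1$, then $k\delta$ is not tolerated.*

*Proof.* **Step 1: no extra switchings.** By (4) and (a), $v_h=\dot x_h(0)>0$. By (b), $\dot\sigma_h\ge v_h$ on $(0,t_h)$, and $\sigma_h$ is concave on $[t_h,2h]$. With (4), this gives
$$\sigma_h(t)\ge\alpha_h\min(t,2h-t)\quad\text{on }[0,2h],\qquad \alpha_h=\frac{v_ht_h}{2h}. \tag{7}$$
The vector $X(h)=(x_h(0),\dot x_h(0))$ is continuous in $h$. Hence $\alpha_h$ is bounded away from zero on compact sets.

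**Step 2: the sweep.** Take a nondecreasing sequence $h_n\to\infty$, with $h_n=h_0$ for $n\le0$. Put $T_0=0$ and $T_{n+1}=T_n+2h_n$. For $0\le t<2h_n$, prescribe
$$\nu(T_n+t)=-(-1)^n,\qquad x(T_n+t)=(-1)^n\big(x_{h_n}(t)+e_n(t)\big).$$
Here $e_n$ is the cubic with
$$(e_n,\dot e_n)(0)=0,\qquad (e_n,\dot e_n)(2h_n)=X(h_n)-X(h_{n+1}).$$
Then $x$ is $C^1$. Define $d=\ddot x-g*\nu$. For $t<0$ we have $x=x_{h_0}$ and $d=0$. In general,
$$(-1)^nd(T_n+t)=d_{h_n}(t)+\ddot e_n(t)+r_n(t), \tag{8}$$
where $r_n=g*\big(\nu_{h_n}-(-1)^n\nu(T_n+\cdot)\big)$.

**Step 3: choice of the increments.** Let $3\eta=\delta-\sup_{h\ge h_0}|D|$. Choose an integer $N\ge1$ with $2\int_{(2Nh_0,\infty)}|g|\le\eta$.

The two square waves in $r_n$ agree on $(-2h_0,2h_n)$, so a possible atom of $g$ at $\tau_0$ contributes nothing. If all increments of $h_n$ are at most $\kappa$, the waves differ on a subset of $(-2Nh_0,0)$ of measure at most $2N^3\kappa$. Apart from the atom, $g$ is a bounded function. So a sufficiently small $\kappa\in(0,1]$ ensures $|r_n|\le\eta$ for all $n$.

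For $n\ge0$, use a constant increment $\kappa_j\in(0,\kappa]$ while $h_n\in[h_0+j,h_0+j+1)$. By uniform continuity of $X$ on compact sets, $\kappa_j$ can be chosen so that
$$|\ddot e_n|\le\eta,\qquad |\dot e_n+\beta\ddot e_n|\le\alpha_{h_n}/2 .$$
This sequence tends to infinity, and (8) gives $|d|\le\delta$.

By (4), $e_n+\beta\dot e_n$ vanishes at both ends of $[0,2h_n]$. Hence (7) gives $(-1)^n\sigma>0$ on $(T_n,T_{n+1})$. The prescribed $\nu$ is therefore the relay output, and $x$ solves (1).

Finally, $q$ changes by at least $2h_n(1-\delta)$ on $[T_n,T_{n+1}]$. Thus $q$ is unbounded, and so is $x$. ∎

To compare the two bounds, put $p=\ell/\epsilon$ and $h_*=\epsilon/\delta_0$. Equation (6) reads $h_*^2=2ph_*+\beta^2$. Consequently,
$$\frac{D(h)}{\delta_0}=1+\frac{(h_*^2-\beta^2)\big(1-L(h)/\ell\big)-Z(h)}{M(h)}, \tag{9}$$
where $Z(h)=(h-h_*)^2-(\beta-h)_+^2$. Since $h_*\ge\beta$, we have $Z\ge0$.

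## V. Margins of the Lipschitz continuous sliding-mode controllers

### A. Cascades of lags and dead time

A *cascade* is an actuator $e^{-\tau_0s}\prod_{i=1}^n(\mu_is+1)^{-1}$ with $n\ge0$ and $\mu_i>0$. Its mean lag is $\tau=\tau_0+\sum\mu_i$.

**Theorem 3.** *Every cascade with $0<b\tau<1$ tolerates the slope $k(1-b\tau)^2$. For a pure dead time in this range, $\Delta^*=k(1-b\tau)^2$. Consequently, given $\Delta,\bar\tau>0$, the slope $\Delta$ is tolerated for all cascades with $0<\tau\le\bar\tau$ if and only if*
$$b\bar\tau+\sqrt{\Delta/k}\le1. \tag{10}$$

*Proof.* The impulse response is the law of a random variable $\Theta$, equal to $\tau_0$ plus independent exponential times with means $\mu_i$. Thus $g_1(\theta)=\mathbb P(\Theta>\theta)$ and $g_2(\theta)=\mathbb E(\Theta-\theta)_+$. By memorylessness, the expected remaining time given $\Theta>\theta$ is at most $\tau$. So $g_2\le\tau g_1$, $\lambda\ge0$, and
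$$\ell=\beta\tau-\tfrac12\mathbb E\Theta^2\le\tfrac12(\beta^2-\epsilon^2),$$
with equality for a pure dead time.

At equality, (6) factors as $(\delta+1)(\beta^2\delta-\epsilon^2)=0$. Since $\delta_0$ decreases with $\ell$, every cascade has $\delta_0\ge(1-b\tau)^2$. Theorem 1 gives the first claim.

For a pure dead time, $\lambda$ is supported on $[0,\tau]$. Put $h_0=\ell/\epsilon=\tau+\tau^2/(2\epsilon)$. For $h\ge h_0$ we have $L(h)=\ell$. Thus $J(h_0)=0$, and (9) gives $0\le D(h)\le\delta_0<1$.

On $(0,2h)$, $\ddot x_h$ equals $1+D$ until time $\tau$, then $-1+D$, and then $-1-D$ if $h>\beta$. So (b) holds with $t_h=\tau$. Since $\ddot x_h$ is nonincreasing and nonconstant, (3) gives (a). Theorem 2 yields $\Delta^*=k\delta_0$.

If (10) fails, some dead time $\tau\le\bar\tau$ has $0<b\tau<1$ and $k(1-b\tau)^2<\Delta$. This proves necessity. ∎

### B. Critically damped actuator

**Theorem 4.** *Let $G_a(s)=(\mu s+1)^{-2}$ and $m=b\mu\in(0,1/2)$. Then*
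$$\Delta_0=k\left[\sqrt{m^2(2-3m)^2+(1-2m)^2}-m(2-3m)\right] \tag{11}$$
*is tolerated, and $\Delta_0\le\Delta^*\le1.0001\,\Delta_0$.*

*Proof.* Rescale $t$ and $x$ so that $\mu=1$, $\tau=2$ and $\beta=1/m=2+\epsilon$. Then
$$g=\theta e^{-\theta},\qquad g_2=(2+\theta)e^{-\theta},\qquad \lambda=\big(\epsilon+(1+\epsilon)\theta\big)e^{-\theta},\qquad \ell=1+2\epsilon .$$
Solving (6) gives (11), and Theorem 1 gives the lower bound.

**Step 1: hypotheses of Theorem 2.** Put $w_0=\tanh h-h\,\mathrm{sech}^2h\in(0,1)$. Direct calculation gives
$$w_h(t)=-1+\big(1+w_0+(1+\tanh h)t\big)e^{-t}\quad\text{on }[0,2h],$$
$$L(h)=\epsilon\tanh h+(1+\epsilon)w_0 .$$
At $h=3/2$ we have $\tanh h>0.90$ and $w_0>0.63$, so $J(3/2)<0$. Since $J\to\infty$, it has a largest zero $h_0>3/2$, and $D\ge0$ on $[h_0,\infty)$.

For these $h$, $d_h$ is nonincreasing on $(0,2h)$. By (3), its contribution to $x_h(0)$ is nonpositive. Hence
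$$x_h(0)\le-\tau h+(g_2*\nu_h)(0)=-2h+2\tanh h+w_0<0,$$
which is (a).

The function $w_h$ starts at $w_0>0$, increases until $t=h(1-\tanh h)<h$, and decreases afterwards. Thus $\ddot x_h$ is positive until that time and nonincreasing afterwards. This gives (b), with $t_h\ge h(1-\tanh h)$.

**Step 2: estimate of $D$.** Since $L\ge\ell w_0$,
$$1-L/\ell\le1-w_0\le\rho(h):=(2+4h)e^{-2h},$$
and $\rho$ is decreasing. By (9), the bound $D\le1.0001\,\delta_0$ follows from
$$(h_*^2-\beta^2)\rho(h)\le Z(h)+10^{-4}M(h),\qquad h\ge3/2. \tag{12}$$

To prove (12), note that $p=2+1/\epsilon$ and $h_*=p+\sqrt{p^2+\beta^2}$. Hence $h_*>\beta+2$, and
$$h_*\ge p+\frac{3p+4\beta}{5}=\frac{24+8/\epsilon+4\epsilon}{5}\ge\frac{24+8\sqrt2}{5}>7 .$$

*Case $h\le\beta$.* Here $Z=(h_*-\beta)(h_*+\beta-2h)$, so it suffices that $(h_*+\beta)(1-\rho)\ge2h$. For $h\le2$, use $h_*+\beta>9$ and $\rho<0.4$. For $h\ge2$, use $h_*+\beta>2h+2$ and $(h+1)\rho(h)\le30e^{-4}<1$.

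*Case $h>\beta$.* Here $h>2$ and $M\ge h^2$. With $y=h/h_*$, it suffices that
$$\rho(h)\le(1-y)^2+10^{-4}y^2 .$$
For $h\le6.5$, this follows from $y<h/7$ and the following bounds.

| Range of $h$ | Upper bound on $\rho$ | Lower bound on $(1-h/7)^2$ |
|---|---|---|
| $[2,3]$ | $0.19$ | $0.32$ |
| $[3,5]$ | $0.035$ | $0.08$ |
| $[5,6.5]$ | $0.001$ | $0.005$ |

For $h\ge6.5$ we have $\rho<7\cdot10^{-5}$, while the right side is at least $10^{-4}/(1+10^{-4})$ for every $y$. This proves (12).

Theorem 2 now gives the upper bound when $1.0001\,\delta_0<1$. Otherwise it follows from $\Delta^*\le k$. Indeed, from rest, a constant $d>1$ and $\nu=-1$ give an unbounded solution. ∎

**Remark 2.** As $b\mu\uparrow1/2$, $\Delta_0\sim2k(1-2b\mu)^2$. The margin vanishes quadratically at the HB stability limit.

The perturbation of Theorem 2 acts on a loop that is already chattering. For larger slopes, a simpler one works from rest.

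**Proposition 1.** *Let $G_a(s)=(\mu s+1)^{-2}$ and $\max(0,1-2b\mu)<\delta<1$. There is an unbounded solution that starts from rest and has $f=-\delta u$. In particular, $\Delta^*=0$ when $2b\mu\ge1$.*

*Proof.* Take $\mu=1$ and $d=-\delta\nu$. Start with $\nu=-1$ and reverse $\nu$ at each later zero of $\sigma$. The jump of $d$ makes $\sigma$ leave each zero in the required direction, at speed at least $\beta\delta$. Between reversals, $|\ddot\sigma|\le2+2\beta$. So reversals do not accumulate, and the construction defines a solution.

Put
$$V=|\sigma|+\frac{q^2}{2(1-\delta)}-\frac{w^2+\dot w^2}{2}+\epsilon(w\dot w+w^2).$$
Using $\nu=\ddot w+2\dot w+w$, $q=\dot x+2w+\dot w$ and $|w|\le1$, we obtain
$$\dot V=\beta\delta+\beta\dot w^2-\epsilon w^2\ge\beta\delta-\max(\epsilon,0)>0 .$$
If $x$ were bounded, $V$ would be bounded, which is impossible. ∎

### C. Comparison with the terminal switching variable

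Replace $\dot x+bx$ by the TSV $|\dot x|\dot x+bx$. Lemma 1 then gives a condition that does not involve the actuator, as the homogeneity results of [4] suggest.

**Proposition 2.** *If $0<b\Delta<2(k^2-\Delta^2)$, every solution of the TSV loop is bounded for $t\ge0$, for every actuator of Section II-B.*

*Proof.* The normalized switching variable is $x+(k/b)|\dot x|\dot x$. So Lemma 1 applies with $\psi(q)=-(k/b)q|q|+C(1+|q|)$, for a sufficiently large $C$. As $q\to\infty$,
$$\frac{F(q)}{q^2}\to\frac1{2(1-\delta)}-\frac kb,\qquad \frac{B(q)}{q^2}\to\frac1{2(1+\delta)}+\frac kb .$$
The hypothesis says that the first limit is smaller than the second. Choose $\vartheta>0$ strictly between them. For all large $q_*$, the set $\{W\le\vartheta q_*^2\}$ is invariant, and these sets exhaust the plane. ∎

## VI. Numerical Example

Take the parameters of [1]: $b=3$, design slope $\Delta=5$, and $k=1.1\Delta=5.5$. The values below are evaluations of Theorems 3 and 4, not simulations.

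| $\mu$ | $\Delta^*$ for $(\mu s+1)^{-2}$ | $\Delta^*$ for dead time $2\mu$ |
|---|---|---|
| 0.005 | 5.18 | 5.17 |
| 0.01 | 4.86 | 4.86 |
| 0.05 | 2.78 | 2.70 |
| 0.1 | 1.04 | 0.88 |
| 0.1323 | 0.33 | 0.23 |

The unperturbed HB analysis allows $\mu<1/6$. By (11), the design slope is tolerated only up to $\mu\approx0.0078$.

At the value $\mu=0.05$ simulated in [1], the margin is 56% of the design slope, and the gain would have to be about $1.98\Delta$. Proposition 1 also applies, since $10/11>0.7$. The admissible perturbation $f=-\frac{10}{11}u$ drives this loop from rest to infinity.

HB predicts that the LSV chatters with smaller amplitude than the Super-Twisting controller up to $\mu=0.1323$ [1]. At that value, the LSV tolerates less than 7% of the design slope. With the same $k$ and $b$, the TSV tolerates every $\Delta\le4.8$ for every $\mu$.

## VII. Conclusions

The conditions $k>\Delta$ and $b\tau<1$ do not together guarantee that the real sliding-mode of the LSV-LCSMC survives. Over cascades with total lag at most $\tau<1/b$, the exact requirement is
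$$k\ge\frac{\Delta}{(1-b\tau)^2}.$$
For the critically damped actuator, (11) gives the margin up to a relative gap of $10^{-4}$, which is not closed here. For other individual actuators, Theorem 1 gives a guaranteed margin that is not claimed to be sharp.
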